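# LIPSCHITZ SELECTIONS OVER DOUBLING SPACES AND MULTI-VALUED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the doubling metric spaces $X$ on which every Hausdorff-Lipschitz mapping with weakly compact convex values, in an arbitrary Banach space, has a Lipschitz selection. They are exactly those whose finite subsets embed into random dominating trees with uniformly bounded expected distortion. They are also exactly those for which the Banach space $\mathrm{Lip}_0(X)$ is injective. As an application, a multi-valued quasi-variational inequality whose convex-valued Lipschitz data factor through such a space splits into single-valued ones.

2020 *Mathematics Subject Classification.* 47H04, 54C65, 46B85, 49J40.

## 1. Introduction

Lipschitz continuity in the Hausdorff metric is the standing hypothesis in the iterative theory of multi-valued variational inequalities. It allows one to choose values step by step along an iteration, as in Nadler's fixed point theorem [17].

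He [13] showed that a lower semicontinuous strongly accretive mapping on a Banach space is single-valued. Kazmi, Bhat and Khan [14] concluded that several theorems stated for multi-valued problems only concern single-valued ones. They then studied a class of multi-valued quasi-variational inequalities (in short, MQVI) with Hausdorff-Lipschitz data. This raises the question of when the Lipschitz hypothesis itself reduces a convex-valued problem to single-valued ones. In other words, when can the step by step choices be replaced by Lipschitz selections?

For continuous selections, Michael [16] showed that the right condition on the domain is paracompactness. Lipschitz selections exist on every domain if the values have bounded finite dimension, by the Steiner point and its extension due to Shvartsman [20]; see also Fefferman and Shvartsman [8]. Without a bound on the dimension they may fail to exist, see Przesławski and Yost [19]. A Lipschitz counterpart of Michael's theorem must therefore identify the admissible domains.

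In this paper, we do so among all doubling metric spaces, and so among all subsets of finite-dimensional normed spaces. The condition is stochastic embeddability into trees, a notion from the theory of algorithms [1,3,7]. Its sufficiency is elementary: one makes Nadler's choices along a random tree and averages. The main point is its necessity when all Banach spaces, or just $\ell_1$, are allowed as targets (Theorem 3.2).

The proof also gives a converse in the theory of Lipschitz-free spaces. Stochastic tree embeddings are known to produce $L_1$-structure in these spaces, see Charikar [5], Baudier *et al.* [4] and Gartland [10]. Obstructions to such structure have been found for particular spaces, such as the plane [18] and the diamond and Laakso graphs [6]. We show that a doubling space whose Lipschitz-free space is isomorphic to an $L_1$-space must satisfy the tree condition. We know of no earlier general result in this direction.

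## 2. Preliminaries

Throughout, $E$ is a real Banach space and $(X,d)$ is a metric space with at least two points and a base point $o$. Balls $B(c,r)$ are closed. We write $WK(E)$ for the family of nonempty weakly compact convex subsets of $E$, and $H(\cdot,\cdot)$ for the Hausdorff distance. A multi-valued mapping $T$ on $X$ is *$\eta$-$H$-Lipschitz* if $H(T(x),T(y))\le\eta\, d(x,y)$ for all $x,y$. A *selection* of $T$ is a mapping $f$ with $f(x)\in T(x)$ for all $x$.

Let $E$ be uniformly smooth, with normalized duality mapping $J$. For multi-valued $T,A,S,K$ and single-valued $g,N$, the MQVI of [14] asks for $x\in E$, $u\in T(x)$, $v\in A(x)$, $w\in S(x)$ with $g(x)\in K(x)$ and

$$\langle N(u,v,w),J(y-g(x))\rangle\ge0,\quad\forall y\in K(x).\tag{1}$$

We return to (1) in Corollary 3.3.

**Definition 2.1.** $X$ is *$\beta$-doubling* if, for every $r>0$, each subset of diameter at most $r$ is a union of at most $2^\beta$ sets of diameter at most $r/2$. It is *doubling* if this holds for some $\beta$.

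This property passes to subsets. For $r'\le r$, a set of diameter at most $r$ is then a union of at most $(2r/r')^\beta$ sets of diameter at most $r'$. The letter $C$ denotes positive constants depending only on $\beta$.

**Definition 2.2** ([3]). A *dominating tree* for a finite metric space $F$ is a tree $\tau$, made of finitely many segments and containing $F$, whose path metric satisfies $d_\tau\ge d$ on $F$. We denote by $D(X)\in[1,\infty]$ the infimum of the numbers $D$ such that every finite $F\subset X$ has a random dominating tree, taking finitely many values, with

$$\mathbb E\,d_\tau(x,y)\le D\,d(x,y),\quad\forall x,y\in F.\tag{2}$$

Let $X^{(2)}$ be the set of ordered pairs $a=(a_-,a_+)$ of distinct points of $X$. For $f:X\to\mathbb R$, put

$$\nabla f(a)=\frac{f(a_+)-f(a_-)}{d(a_-,a_+)}.$$

Let $\mathrm{Lip}_0(X)$ be the space of Lipschitz functions vanishing at $o$. Then $\nabla$ embeds it isometrically into $\ell_\infty(X^{(2)})$. So $\mathrm{Lip}_0(X)$ is an *injective* Banach space exactly when $\nabla$ has a bounded linear left inverse.

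**Definition 2.3.** An *$R$-routing* on a finite metric space $F$ with at least two points is a family of functions $\phi_a:F\to\mathbb R$, $a\in F^{(2)}$, such that, for all $x,y\in F$ and $f:F\to\mathbb R$,

$$\sum_a|\phi_a(x)-\phi_a(y)|\le R\,d(x,y),\tag{3}$$

$$f(x)-f(y)=\sum_a\big(\phi_a(x)-\phi_a(y)\big)\nabla f(a).\tag{4}$$

In the theory of algorithms this is called a linear oblivious routing. Taking $f=d(\cdot,y)$ shows that $R\ge1$.

**Definition 2.4.** A *gauge* on a metric space is a nonnegative $\frac1{100}$-Lipschitz function $\delta$. For an unordered pair $e=\{x,y\}$ of distinct points, we write $d(e)=d(x,y)$ and $\delta(e)=\max\{\delta(x),\delta(y)\}$.

We shall use two published results.

**Lemma 2.1** ([11]). *If $F$ is a finite subset of a tree $\tau$, then there is a weighted tree $\tau'$ with vertex set exactly $F$ such that $d_\tau\le d_{\tau'}\le8d_\tau$ on $F$.*

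**Lemma 2.2** ([15]). *If $F\subset X$ is finite and $\beta$-doubling, then every $1$-Lipschitz mapping from $F$ into a Banach space extends to a $C$-Lipschitz mapping on $X$.*

The next lemma is a standard truncation, see [2].

**Lemma 2.3.** *Let $T$ be $\eta$-$H$-Lipschitz, with values in $WK(E)$ or with nonempty closed convex values in a finite-dimensional space $E$. For $z\in E$, the mapping*

$$T^z(x)=T(x)\cap B\big(z,2\operatorname{dist}(z,T(x))\big)$$

*has values in $WK(E)$ and is $10\eta$-$H$-Lipschitz.*

*Proof.* The first assertion is clear. Let $z=0$, $\epsilon>H(T(x),T(y))$ and $u\in T^0(x)$. Let $v_0\in T(y)$ have least norm $\rho$. Choose $v\in T(y)$ with $\|u-v\|\le\epsilon$; then $\|v\|\le2\rho+3\epsilon$. For $t=3\epsilon/(\rho+3\epsilon)$, the point $v'=(1-t)v+tv_0$ has norm at most $2\rho$, so $v'\in T^0(y)$. Finally, $\|v-v'\|\le t(3\rho+3\epsilon)\le9\epsilon$. □

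A *path* is a finite sequence of distinct points. Its *edges* are the pairs of consecutive points, and its *length* is the sum of their lengths.

**Lemma 2.4.** *Let $\gamma$ be a path of length $\ell$ and let $\lambda\ge1$. There is a subsequence $Y$ of $\gamma$, with the same ends, such that*

(i) *the edges of $Y$ which are not edges of $\gamma$ have total length at most $\ell/\lambda$;*

(ii) *the arc length $h:Y\to[0,\ell]$ along $Y$ satisfies*

$$d(u,v)\le|h(u)-h(v)|\le\lambda\,d(u,v),\quad\forall u,v\in Y.\tag{5}$$

*Proof.* Give a pair $e$ the cost $d(e)$ if it is an edge of $\gamma$, and $\lambda d(e)$ otherwise. Let $Y$ be a subsequence with the same ends and least total cost. Comparison with $\gamma$ gives (i). Comparison with the sequence obtained by deleting the points of $Y$ between $u$ and $v$ gives the upper bound in (5). The rest is the triangle inequality. □

The following lemma is a form of the usual random partitions of doubling spaces [12,15].

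**Lemma 2.5.** *There is $\kappa=\kappa(\beta)$ with the following property. Let $\delta$ be a gauge on a finite $\beta$-doubling space $U$.*

(i) *There is a set $\mathcal N\subset\{\delta>0\}$ such that the balls $B(c,\delta(c)/10)$, $c\in\mathcal N$, cover $\{\delta>0\}$. It splits into $\kappa$ classes, in each of which the balls $B(c,10\delta(c))$ are pairwise disjoint.*

(ii) *There is a random partition $\mathcal P$ of $U$ whose cells $V$ satisfy $\operatorname{diam}V\le\min_V\delta$, and such that $\delta(e)\,\mathbb P(\mathcal P\text{ separates }e)\le C\,d(e)$ for every pair $e$.*

*Proof.* (i) Run through $\{\delta>0\}$ in order of decreasing $\delta$. Keep a point unless it lies in $B(c,\delta(c)/10)$ for some $c$ already kept. The covering property is clear.

Fix a kept point $c$, and consider the kept points $c'$ for which $B(c',10\delta(c'))$ meets $B(c,10\delta(c))$. They satisfy $\delta(c)/2\le\delta(c')\le2\delta(c)$. Hence they lie in $B(c,30\delta(c))$ and are more than $\delta(c)/20$ apart. Their number is at most some $\kappa(\beta)$, and greedy coloring gives the classes.

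(ii) The zeros of $\delta$ form singleton cells. For $c\in\mathcal N$, choose $t_c$ uniformly in $[\delta(c)/10,\delta(c)/5]$. Assign every other point to the first ball $B(c,t_c)$ containing it. The diameter bound follows.

For the probability bound we may assume $d(e)<\delta(e)/10$. If $e$ is separated, then some ball contains exactly one of its points. This is possible for at most $2\kappa$ centers $c$, all with $\delta(c)\ge\delta(e)/2$. For each of them it has probability at most $10d(e)/\delta(c)$. □

**Lemma 2.6.** *Let $U$ be a finite $\beta$-doubling space of diameter $\Delta>0$, and let $\Lambda\ge1$. For $j\ge0$, let $\delta_j$ be gauges with $\delta_0\equiv\Delta$ and $\delta_{j+1}\le\delta_j/2$. Let $h_j:U\to\mathbb R$ be $\Lambda$-Lipschitz functions such that*

$$d(x,y)\le|h_j(x)-h_j(y)|+\Lambda\big(\delta_{j+1}(x)+\delta_{j+1}(y)\big)\tag{6}$$

*whenever $d(x,y)\le\min\{\delta_j(x),\delta_j(y)\}$. Then $U$ has a random dominating tree with $d_\tau\le12\Lambda\Delta$ on $U$ and*

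$$\mathbb E\,d_\tau(e)\le C\Lambda\Big(d(e)+\sum_{j\ge1}\min\{d(e),\delta_j(e)\}\Big)\quad\text{for every pair }e.$$

*Proof.* For $j\ge1$, let $\mathcal P_j$ be given by Lemma 2.5(ii) for $\delta_j$, and let $\mathcal Q_j$ be the common refinement of $\mathcal P_1,\dots,\mathcal P_j$. Put $\mathcal Q_0=\{U\}$. Fix $n$ such that $2^{-n}\Delta$ is less than every positive distance in $U$. Then $\mathcal Q_n$ consists of singletons.

For each $j\le n$ and $V\in\mathcal Q_j$, choose a representative point of $V$ and a separate copy $I_{j,V}$ of the interval $[\min_Vh_j,\max_Vh_j]$. Suppose that $j<n$ and that $V'\in\mathcal Q_{j+1}$ lies in $V$ and has representative $z$. Join $h_j(z)\in I_{j,V}$ to $h_{j+1}(z)\in I_{j+1,V'}$ by a segment of length $2\Lambda\delta_{j+1}(z)$. This gives a tree $\tau$, in which we identify $x$ with the one-point interval $I_{n,\{x\}}$.

Let the points of $e=\{x,y\}$ lie in one cell of $\mathcal Q_j$ and in different cells of $\mathcal Q_{j+1}$, with representatives $z,z'$. By (6),

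$$\begin{aligned}d_\tau(e)&\ge|h_j(z)-h_j(z')|+2\Lambda\big(\delta_{j+1}(z)+\delta_{j+1}(z')\big)\\&\ge d(z,z')+\delta_{j+1}(z)+\delta_{j+1}(z')\ \ge\ d(e).\end{aligned}$$

If $x\in V\in\mathcal Q_i$, then $I_{i,V}$ has length at most $\Lambda\delta_i(x)$. The segment joining it to level $i-1$ has length at most $4\Lambda\delta_i(x)$. Summing over $i>j$, for both $x$ and $y$, we get

$$d_\tau(e)\le\Lambda d(z,z')+20\Lambda\delta_{j+1}(e)\le\Lambda d(e)+22\Lambda\delta_{j+1}(e).$$

This is at most $12\Lambda\Delta$. Since $\mathcal P_{j+1}$ separates $e$, the bound on the expectation follows from Lemma 2.5(ii). □

## 3. Main results

We begin with Nadler's choice, made along trees. Selections along a single tree are also used in [8].

**Algorithm 3.1.** Let $T:X\to WK(E)$ be given, together with a finite set $F\subset X$ and a random dominating tree $\tau$ for $F$. For each value of $\tau$, take the tree $\tau'$ of Lemma 2.1, a root $x_0\in F$ and a point $f_\tau(x_0)\in T(x_0)$. If $y$ is a child of $x$ in $\tau'$, choose

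$$f_\tau(y)\in T(y):\quad\|f_\tau(y)-f_\tau(x)\|\le H(T(y),T(x)).$$

Finally, put $f=\mathbb E f_\tau$.

**Lemma 3.1.** *Let $X$ be any metric space and let $D>D(X)$. Every $\eta$-$H$-Lipschitz mapping $T:X\to WK(E)$ has an $8D\eta$-Lipschitz selection.*

*Proof.* Let $F\subset X$ be finite, and apply Algorithm 3.1 with a random tree satisfying (2). The choices are possible by weak compactness. Adding along the edges of $\tau'$ gives

$$\|f_\tau(x)-f_\tau(y)\|\le\eta\, d_{\tau'}(x,y)\le8\eta\, d_\tau(x,y).$$

By convexity and (2), $f$ is an $8D\eta$-Lipschitz selection on $F$. Each condition $\|f(x)-f(y)\|\le8D\eta\, d(x,y)$ defines a closed subset of $\prod_{x\in X}T(x)$, which is compact in the product of the weak topologies. The finite intersection property gives the result. □

For the converse we must build trees from a routing. In the next two lemmas, $F$ is a finite $\beta$-doubling space with an $R$-routing $(\phi_a)$. For a pair $e=\{x,y\}$ and $a\in F^{(2)}$, put

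$$\psi(e,a)=|\phi_a(x)-\phi_a(y)|,\qquad s(e,a)=\max\{d(x,a_-),d(y,a_-)\}>0,$$

and set $\lambda=1536\kappa R$.

One may regard $\psi(e,a)$ as a cost which $e$ incurs at distance $s(e,a)$. By (3), the total cost of $e$ is at most $R\,d(e)$. The next lemma finds, in any bundle of short paths, one line $Y$ such that the bundle incurs a definite cost at distances no smaller than half its distance from $Y$.

**Lemma 3.2.** *Let $\Gamma$ be a nonempty family of paths in $B(c,r')$, where $r'=3r>0$, each with ends at distance at least $r$. Let $\theta_\gamma>0$ be weights with sum $\Theta$ and $\sum_\gamma\theta_\gamma\operatorname{length}(\gamma)\le32\kappa r\Theta$. Then there are a subset $Y$ of one of the paths and a function $h:Y\to[0,64\kappa r]$ satisfying (5), such that*

$$\sum_{\gamma\in\Gamma}\theta_\gamma\sum_{e\in\gamma}\ \sum_{a\in\mathcal A(e,Y)}\psi(e,a)\ge\frac{\Theta r}{CR^{2\beta}}.\tag{7}$$

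*Here $e$ runs over the edges of $\gamma$, and*

$$\mathcal A(e,Y)=\Big\{a:\ \tfrac12\max_{x\in e}d(x,Y)\le s(e,a)\le24Rr\Big\}.$$

*Proof.* Put $\epsilon=1/(24R)$. The paths of length at most $64\kappa r$ have total weight at least $\Theta/2$. Cover $B(c,3r)$ by at most $(12/\epsilon)^\beta$ sets of diameter at most $\epsilon r$. We obtain a family $\Gamma'$ of such paths, of weight $\Theta'\ge\Theta/(CR^{2\beta})$, whose initial points lie in one of these sets and whose terminal points lie in one of these sets.

For $\gamma\in\Gamma'$, let $Y_\gamma$ be given by Lemma 2.4. Its new edges have total length at most $64\kappa r/\lambda=\epsilon r$. Let $\Psi_\gamma(a)$ be the sum of $\psi(e,a)$ over the edges $e$ common to $\gamma$ and $Y_\gamma$.

Fix the ends $p,q$ of one path of $\Gamma'$. Put

$$\Phi(a)=|\phi_a(p)-\phi_a(q)|,\qquad\mathcal A=\{a:d(c,a_-)\le21Rr\}.$$

The function $f=(d(p,q)-d(\cdot,p))_+$ is $1$-Lipschitz, is at most $6r$, and vanishes outside $B(c,9r)$. If $a\notin\mathcal A$ and $\nabla f(a)\ne0$, then $a_+\in B(c,9r)$. In that case $d(a_-,a_+)\ge12Rr$, so $|\nabla f(a)|\le1/(2R)$. By (3) and (4),

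$$d(p,q)=f(p)-f(q)\le\sum_{a\in\mathcal A}\Phi(a)+\tfrac12d(p,q).$$

Hence $\sum_{a\in\mathcal A}\Phi(a)\ge r/2$.

Now go from $p$ to the initial point of $Y_\gamma$, then along $Y_\gamma$, and then to $q$. The triangle inequality and (3) give

$$\sum_a(\Phi(a)-\Psi_\gamma(a))_+\le3R\epsilon r=r/8.$$

Therefore

$$\sum_{a\in\mathcal A}\min\{\Psi_\gamma(a),\Psi_{\gamma'}(a)\}\ge r/4,\quad\forall\gamma,\gamma'\in\Gamma'.\tag{8}$$

Define

$$G(\gamma,\gamma')=\sum_{e\in\gamma}\ \sum_{a\in\mathcal A(e,Y_{\gamma'})}\psi(e,a).$$

Let $a\in\mathcal A$. Then $s(e,a)\le24Rr$ for all $e\subset B(c,3r)$. Suppose that $d(a_-,Y_{\gamma'})\le d(a_-,Y_\gamma)$. For every $x\in Y_\gamma$,

$$d(x,Y_{\gamma'})\le d(x,a_-)+d(a_-,Y_\gamma)\le2d(x,a_-).$$

So $a\in\mathcal A(e,Y_{\gamma'})$ for every edge $e$ of $Y_\gamma$, and $a$ contributes at least $\Psi_\gamma(a)$ to $G(\gamma,\gamma')$. In the opposite case, $a$ contributes at least $\Psi_{\gamma'}(a)$ to $G(\gamma',\gamma)$. By (8),

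$$G(\gamma,\gamma')+G(\gamma',\gamma)\ge r/4.$$

Multiply by $\theta_\gamma\theta_{\gamma'}$ and sum over $\Gamma'\times\Gamma'$. It follows that $\sum_{\gamma\in\Gamma'}\theta_\gamma G(\gamma,\gamma')\ge\Theta'r/8$ for some $\gamma'\in\Gamma'$. Take $Y=Y_{\gamma'}$. □

Given weights $w_e\ge0$ on the pairs of a set $U$, and a subset $V\subset U$, we write

$$m(V)=\sum_{e\subset V}w_e\,d(e).$$

We denote by $w(V,U\setminus V)$ the total weight of the pairs with exactly one point in $V$. For a function $b$ on $U$, we put $b(V)=\sum_{x\in V}b(x)$.

**Lemma 3.3.** *Let $U\subset F$ have diameter $\Delta>0$. Suppose that weights $w_e\ge0$ and a function $b:U\to[0,\infty)$ satisfy $\Delta\, b(U)\le m(U)/2$ and*

$$m(V)\le2\operatorname{diam}(V)\big(w(V,U\setminus V)+b(V)\big),\quad\forall\ \emptyset\ne V\subsetneq U.\tag{9}$$

*Then $U$ has a dominating tree such that $d_\tau\le\Lambda_0\Delta$ on $U$ and $\sum_ew_ed_\tau(e)\le\Lambda_0m(U)$, where $\Lambda_0=CR^{2\beta+3}$.*

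*Proof.* All balls are taken in $U$. We construct the data of Lemma 2.6 with $\Lambda=200\lambda$. Put $\delta_0\equiv\Delta$, $\delta_1\equiv\Delta/5$ and $h_0=0$, so that (6) holds for $j=0$.

Suppose that $j\ge1$ and that $\delta_j$ has been defined. Call a pair $e\subset U$ *short* if $d(e)<\delta_j(e)/2$, and *long* otherwise. Put

$$M_j=\sum_{e\text{ short}}w_ed(e),\qquad L_j=\sum_{e\text{ long}}w_e\delta_j(e)+\sum_{x\in U}b(x)\delta_j(x).$$

*Step 1. Choice of balls.* Take $\mathcal N$ from Lemma 2.5(i) for $\delta_j$, and write $r_c=\delta_j(c)$. A short pair $e$ satisfies $d(e)<0.51\,\delta_j(x)$ for both $x\in e$. Hence a short pair meeting $B(c,2r_c)$ has length less than $0.6r_c$. It follows that every short pair lies in some $B(c,r_c)$ with $c\in\mathcal N$.

Let $\mu(c)$ and $\mu^+(c)$ be the sums of $w_ed(e)$ over the short pairs contained in $B(c,r_c)$ and in $B(c,3r_c)$, respectively. Then

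$$\sum_{c\in\mathcal N}\mu(c)\ge M_j,\qquad\sum_{c\in\mathcal N}\mu^+(c)\le\kappa M_j.$$

The centers with $\mu^+(c)>2\kappa\mu(c)$ contribute at most $M_j/2$ to the first sum. So one of the $\kappa$ classes contains a set $\mathcal C$ such that

$$\sum_{c\in\mathcal C}\mu(c)\ge\frac{M_j}{2\kappa},\qquad\mu^+(c)\le2\kappa\mu(c)\quad\forall c\in\mathcal C.\tag{10}$$

The balls $B(c,10r_c)$, $c\in\mathcal C$, are pairwise disjoint.

Let $L(c)$ be the part of $L_j$ coming from the long pairs which meet $B(c,2r_c)$ and from the points of this ball. Call $c\in\mathcal C$ *active* if $\mu(c)>18L(c)$. A pair meets at most two of these balls, so

$$\sum_{c\in\mathcal C\text{ not active}}\mu(c)\le36L_j.\tag{11}$$

*Step 2. Paths in an active ball.* Let $c$ be active and put $r=r_c$. If $B(c,r)\subset V\subset B(c,2r)$, then $\operatorname{diam}V\le4r<\Delta$, so (9) applies to $V$. Let $\operatorname{cap}(V)$ be the total weight of the short pairs with exactly one point in $V$. These pairs lie in $B(c,3r)$. Since $\delta_j\ge0.98r$ on $V$, we obtain

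$$\mu(c)\le m(V)\le8r\operatorname{cap}(V)+9L(c).$$

Thus $\operatorname{cap}(V)\ge\Theta:=\mu(c)/(16r)>0$.

Apply the max-flow min-cut theorem to the graph of short pairs in $B(c,3r)$, with capacities $w_e$. It gives paths $\gamma$ in this graph from $B(c,r)$ to the complement of $B(c,2r)$, and weights $\theta_\gamma>0$, with

$$\sum_\gamma\theta_\gamma=\Theta,\qquad\sum_{\gamma\ni e}\theta_\gamma\le w_e.\tag{12}$$

By (10) and (12), $\sum_\gamma\theta_\gamma\operatorname{length}(\gamma)\le\mu^+(c)\le32\kappa r\Theta$. Lemma 3.2 now gives a set $Y_c\subset B(c,3r)$ and a function $h$ on $Y_c$.

*Step 3. The next gauge.* Let $Y$ be the union of the sets $Y_c$ over the active centers. Define the gauge

$$\delta_{j+1}=\min\Big\{\frac{\delta_j}2,\ \frac{d(\cdot,Y)}{100}\Big\},$$

with $d(\cdot,\emptyset)=\infty$. If $u\in Y_c$, $v\in Y_{c'}$ and $c\ne c'$, then

$$d(u,v)\ge7\max\{r_c,r_{c'}\}.\tag{13}$$

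Since $0\le h\le64\kappa r_c$ on $Y_c$, it follows that $h$ is $\lambda$-Lipschitz on all of $Y$. Let $h_j$ be a $\lambda$-Lipschitz extension of $h$ to $U$, with $h_j=0$ if $Y=\emptyset$.

We verify (6). Let $d(x,y)\le\min\{\delta_j(x),\delta_j(y)\}$. We may assume that $100\delta_{j+1}(x)$ and $100\delta_{j+1}(y)$ are both less than $d(x,y)$, since otherwise (6) is immediate. Then there are $x',y'\in Y$ with

$$d(x,x')=100\delta_{j+1}(x),\qquad d(y,y')=100\delta_{j+1}(y).$$

Let $x'\in Y_c$. From $d(x,x')<\delta_j(x)$ we get $\delta_j(x)\le2r_c$. Hence $d(x',y')\le3d(x,y)\le6r_c$, and $y'\in Y_c$ by (13). Now (5) gives

$$d(x,y)\le|h_j(x)-h_j(y)|+(1+\lambda)\big(d(x,x')+d(y,y')\big),$$

which implies (6). This completes the construction.

*Step 4. Summation over $j$.* Let $W_j$ be the sum of $w_e\psi(e,a)$ over all pairs $e\subset U$ and all $a\in F^{(2)}$ such that

$$\delta_{j+1}(e)\le s(e,a)\le25R\,\delta_j(e).\tag{14}$$

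Let $c$ be active at stage $j$, let $e\subset B(c,3r_c)$ and let $a\in\mathcal A(e,Y_c)$. Then (14) holds, by the definition of $\delta_{j+1}$ and because $\delta_j(e)\ge0.97r_c$. The active balls are disjoint, so (7) and (12) give $\sum_{c\text{ active}}\mu(c)\le CR^{2\beta}W_j$. With (10) and (11), this yields

$$M_j\le C\big(L_j+R^{2\beta}W_j\big).\tag{15}$$

Recall that $\delta_{j+1}\le\delta_j/2$. For fixed $e$ and $a$, condition (14) therefore holds for at most $2+\log_2(25R)$ indices $j$. By (3),

$$\sum_{j\ge1}W_j\le CR^2m(U).$$

For fixed $e$, the numbers $\delta_j(e)$ which are at most $2d(e)$ have sum at most $4d(e)$. Hence

$$\sum_{j\ge1}L_j\le4m(U)+\Delta\, b(U)\le5m(U).$$

By Lemma 2.6 and (15),

$$\mathbb E\sum_ew_ed_\tau(e)\le C\Lambda\Big(m(U)+\sum_{j\ge1}(M_j+L_j)\Big)\le CR^{2\beta+3}m(U).$$

Some value of $\tau$ satisfies this bound, and every value satisfies $d_\tau\le12\Lambda\Delta$ on $U$. □

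**Theorem 3.1.** *If a finite $\beta$-doubling space $F$ has an $R$-routing, then*

$$D(F)\le CR^{2\beta+3}.$$

*Proof.* We first show that, for every nonempty $Z\subset F$ and all weights $w_e\ge0$ on its pairs, there is a dominating tree for $Z$ with

$$\sum_ew_ed_\tau(e)\le4\Lambda_0m(Z).\tag{16}$$

We use induction on $|Z|$, the case $|Z|=1$ being trivial. Let $U\subset Z$ be minimal under inclusion among the sets with at least two points such that

$$\operatorname{diam}(U)\,w(U,Z\setminus U)\le m(U)/2.\tag{17}$$

Such sets exist, since $Z$ is one of them. For $x\in U$, put $b(x)=\sum_{y\in Z\setminus U}w_{\{x,y\}}$. By (17) and minimality, the hypotheses of Lemma 3.3 hold. Let $\tau_1$ be the resulting tree for $U$.

Fix $u\in U$ and let $Z'=(Z\setminus U)\cup\{u\}$. Give each pair $\{u,y\}\subset Z'$ the weight $\sum_{x\in U}w_{\{x,y\}}$, and keep the weights of the other pairs. By (17), the new weights satisfy

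$$m'(Z')\le m(Z)-m(U)+\operatorname{diam}(U)\,w(U,Z\setminus U)\le m(Z)-m(U)/2.$$

Let $\tau_2$ be the tree for $Z'$ given by the induction hypothesis. Glue $\tau_1$ and $\tau_2$ at $u$. The resulting tree $\tau$ is dominating, by the triangle inequality. Moreover,

$$\sum_ew_ed_\tau(e)\le4\Lambda_0m'(Z')+\Lambda_0m(U)+\Lambda_0\operatorname{diam}(U)\,w(U,Z\setminus U)\le4\Lambda_0m(Z).$$

This proves (16).

We finish by duality, as in [1]. Consider the convex hull of the vectors $(d_\tau(e))_e$, where $\tau$ runs over the dominating trees for $F$. Suppose that it misses the open convex set $\{\rho:\rho_e<5\Lambda_0d(e)\ \forall e\}$. Separation gives nonnegative weights, not all zero, with $\sum_ew_ed_\tau(e)\ge5\Lambda_0m(F)$ for every $\tau$. This contradicts (16). Hence $D(F)\le5\Lambda_0$. □

We now come to the characterization. Let $\operatorname{sel}(X)$ be the infimum of the numbers $t$ such that, for every $E$, every $1$-$H$-Lipschitz mapping $X\to WK(E)$ has a $t$-Lipschitz selection.

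**Theorem 3.2.** *For a $\beta$-doubling metric space $X$, the following are equivalent.*

(a) *$D(X)<\infty$.*

(b) *For every Banach space $E$ and every $H$-Lipschitz $T:X\to WK(E)$, there are $\nu\ge0$ and mappings $P_x:E\to T(x)$, equal to the identity on $T(x)$, such that*

$$\|P_x(z)-P_y(z)\|\le\nu\,d(x,y),\quad\forall x,y\in X,\ z\in E.\tag{18}$$

(c) *For every Banach space $E$, every $H$-Lipschitz $T:X\to WK(E)$ has a Lipschitz selection.*

(d) *Every $H$-Lipschitz mapping from $X$ to the nonempty compact convex subsets of $\ell_1$ has a Lipschitz selection.*

(e) *The Banach space $\mathrm{Lip}_0(X)$ is injective.*

*Moreover,*

$$\tfrac18\operatorname{sel}(X)\le D(X)\le C\operatorname{sel}(X)^{2\beta+3}.\tag{19}$$

*Proof.* (a) ⇒ (b). Let $T$ be $\eta$-$H$-Lipschitz and let $D>D(X)$. By Lemmas 2.3 and 3.1, each $T^z$ has an $80D\eta$-Lipschitz selection $x\mapsto P_x(z)$. If $z\in T(x)$, then $T^z(x)=\{z\}$, so $P_x(z)=z$. This argument does not use the doubling condition.

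The implications (b) ⇒ (c) ⇒ (d) are clear. The first inequality in (19) is Lemma 3.1.

For the other implications, let $F\subset X$ be finite, with $o\in F$ and $|F|\ge2$. Let $\mathcal F(F)$ be the space of real functions on $F$ with sum zero. Give it the quotient norm defined by the surjection

$$\partial:\ell_1(F^{(2)})\to\mathcal F(F),\qquad\partial\xi=\sum_a\xi_a\,\frac{\mathbf 1_{a_+}-\mathbf 1_{a_-}}{d(a_-,a_+)}.$$

For the standard pairing of functions on $F$, we have

$$\langle\partial\xi,f\rangle=\sum_a\xi_a\nabla f(a).\tag{20}$$

The mapping $x\mapsto\mathbf 1_x-\mathbf 1_o$ is $1$-Lipschitz on $F$. By Lemma 2.2, it has a $C$-Lipschitz extension $\zeta:X\to\mathcal F(F)$. By the definition of the quotient norm, $x\mapsto\partial^{-1}(\zeta(x))$ is $C$-$H$-Lipschitz. Lemma 2.3, with $z=0$, gives a $C$-$H$-Lipschitz mapping $T_F$ on $X$, with nonempty compact convex values, such that

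$$T_F(x)\subset\partial^{-1}(\zeta(x))\cap B(0,C\,d(x,o)).$$

By (20), the coordinates of an $R$-Lipschitz selection of $T_F$, restricted to $F$, form an $R$-routing. Theorem 3.1 therefore gives the second inequality in (19).

(d) ⇒ (a). Suppose that $D(X)=\infty$. By Theorem 3.1, there are sets $F_n$ as above which have no $4^n$-routing. Put

$$T(x)=\prod_{n\ge1}2^{-n}T_{F_n}(x)\subset\Big(\bigoplus_{n\ge1}\ell_1(F_n^{(2)})\Big)_{\ell_1}=\ell_1.\tag{21}$$

Then $T$ is $H$-Lipschitz and has nonempty compact convex values. A $t$-Lipschitz selection of $T$ would give a $2^nt$-routing on each $F_n$. This is impossible for large $n$.

(a) ⇒ (e). By Lemma 3.1 applied to $T_F$, all the sets $F$ have $R$-routings with a common $R$. For $\xi\in\ell_\infty(X^{(2)})$ and $x\in F$, put

$$Q_F\xi(x)=\sum_{a\in F^{(2)}}(\phi_a(x)-\phi_a(o))\,\xi_a.$$

By (3), $Q_F\xi$ is $R\|\xi\|$-Lipschitz, and it vanishes at $o$. By (4), $Q_F\nabla f=f|_F$ for $f\in\mathrm{Lip}_0(X)$. Take pointwise limits along an ultrafilter refining the order filter of the finite sets $F$. We obtain a linear left inverse of $\nabla$ of norm at most $R$.

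(e) ⇒ (a). Let $Q$ be a bounded linear left inverse of $\nabla$, and let $F,\zeta$ be as above. For $f\in\mathrm{Lip}_0(F)$, put $\tilde f(x)=\langle\zeta(x),f\rangle$. Then $\tilde f$ extends $f$, and $\|\nabla\tilde f\|_\infty\le C\|\nabla f\|_\infty$ by (20). Apply the Hahn–Banach theorem in each coordinate. The operator $\nabla f\mapsto\nabla\tilde f$ extends to an operator

$$V:\ell_\infty(F^{(2)})\to\ell_\infty(X^{(2)}),\qquad\|V\|\le C.$$

Let $\phi_a$ be the restriction of $QV\mathbf 1_a$ to $F$. Since $QV\nabla f=\tilde f$, identity (4) holds. Applying $QV$ to vectors of signs gives (3) with $R=C\|Q\|$. Theorem 3.1 now bounds $D(F)$ independently of $F$, which is (a). □

**Remark 3.1.**

(a) The $\ell_1$-sum in (21) can be replaced by an $\ell_2$-sum. So it is enough to require (c) for separable reflexive spaces. We do not claim that (a) is necessary for one fixed uniformly smooth target.

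(b) Inequality (18) has the form of Assumption 2.1 of [14]. The retractions $P_x$ are not asserted to be sunny, or continuous in $z$.

(c) We do not know whether (c) implies (a) without the doubling condition.

The Lipschitz-free space of $X$ is the canonical predual of $\mathrm{Lip}_0(X)$, and duals of $L_1$-spaces are injective. Hence Theorem 3.2 contains the following converse, for doubling spaces, to the passage from trees to $L_1$-structure in [4,10].

**Corollary 3.1.** *If $X$ is doubling and its Lipschitz-free space is isomorphic to a complemented subspace of an $L_1$-space, then $D(X)<\infty$.*

For example, Freeman and Gartland [9] proved that the Lipschitz-free space of a quasiconformal tree is isomorphic to an $L_1$-space. Such trees are doubling by definition, so they have all the properties (a)–(e).

Condition (a) can also be tested directly. The next result shows that it fails on very thin sets, such as the product of a segment with any Cantor subset of the line.

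**Corollary 3.2.** *Let $Z$ be a nonempty doubling space without isolated points, and let $X=[0,1]\times Z$ have the maximum metric. Then some $H$-Lipschitz mapping from $X$ to the nonempty compact convex subsets of $\ell_1$ has no Lipschitz selection.*

*Proof.* The space $X$ is doubling, so it suffices to show that $D(X)=\infty$. Suppose that $D(X)<D<\infty$, and fix $n$. For binary words $\alpha$ of length at most $n$, choose points $z_\alpha\in Z$ recursively so that

$$z_{\alpha0}=z_\alpha,\qquad\omega_\alpha:=d(z_\alpha,z_{\alpha1})>0,\qquad\omega_\emptyset\le\frac1{10D},\qquad\omega_{\alpha i}\le\frac{\omega_\alpha}{10}.$$

Each word of length $n$ defines a horizontal line in $X$. The lines of the words $\alpha0\alpha'$ and $\alpha1\alpha'$ are at a distance between $\omega_\alpha/2$ and $2\omega_\alpha$. There are $n2^{n-1}$ such couples $(\alpha,\alpha')$.

Let $F$ consist of the points on these lines whose first coordinate is an integer multiple of one of the numbers $10D\omega_\alpha$. Call a pair of consecutive points of $F$ on one line a *step*. Take a random tree satisfying (2), and let $\Sigma$ be the sum of $d_\tau(e)$ over all steps. Then $\mathbb E\Sigma\le D2^n$.

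Fix $(\alpha,\alpha')$ and an interval in $[0,1]$ between consecutive multiples of $10D\omega_\alpha$. There are at least $1/(20D\omega_\alpha)$ such intervals. Let $p,p'$ and $q,q'$ be the corresponding points on the two lines. With probability at least $1/2$,

$$d_\tau(p,q)+d_\tau(p',q')\le8D\omega_\alpha<d_\tau(p,p').$$

In that event the tree arcs $[p,p']$ and $[q,q']$ meet. Indeed, otherwise $[p,q]$ and $[p',q']$ would pass through a common point of $[p,p']$, contradicting the inequality. A common point of the two arcs lies on the tree arc of a step of each line, within the chosen interval. By domination, one of these two steps has $d_\tau(e)\ge\omega_\alpha/4$. Charge $\omega_\alpha/4$ to that step.

A step $e$ is charged at most once for each initial segment $\alpha$ of the word of its line. Each charge is at most $d_\tau(e)$, and the charges decrease geometrically. So they total at most $2d_\tau(e)$. Hence

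$$2D2^n\ge2\,\mathbb E\Sigma\ge\frac{n2^{n-1}}{160D}.$$

This gives $n\le640D^2$ for every $n$, a contradiction. □

Finally, we return to MQVI (1).

**Corollary 3.3.** *Let $E$ be uniformly smooth, let $X$ be any metric space with $D(X)<\infty$, and let $\pi:E\to X$ and $N:E^3\to E$ be Lipschitz. Suppose that $T=T_1\circ\pi$, $A=T_2\circ\pi$ and $S=T_3\circ\pi$, where the $T_i$ are $H$-Lipschitz on $X$ with nonempty closed bounded convex values in $E$. Then there are single-valued mappings $G_z:E\to E$, $z\in E^3$, with a common Lipschitz constant and with the following property. A point $x$ solves (1), for some $u,v,w$, if and only if $g(x)\in K(x)$ and, for some $z$,*

$$\langle G_z(x),J(y-g(x))\rangle\ge0,\quad\forall y\in K(x).$$

*Proof.* Since $E$ is reflexive, the $T_i$ have values in $WK(E)$. Let $P^i_x$ be the mappings for $T_i$ constructed in the proof of (a) ⇒ (b). Put

$$G_z(x)=N\big(P^1_{\pi(x)}z_1,\ P^2_{\pi(x)}z_2,\ P^3_{\pi(x)}z_3\big).$$

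By (18), these mappings have a common Lipschitz constant. For each $x$, the set $\{G_z(x):z\in E^3\}$ is exactly $N(T(x)\times A(x)\times S(x))$. □

## References

[1] N. Alon, R.M. Karp, D. Peleg and D. West, 'A graph-theoretic game and its application to the $k$-server problem', *SIAM J. Comput.* **24** (1995), 78-100.

[2] J.-P. Aubin and H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston 1990.

[3] Y. Bartal, 'Probabilistic approximation of metric spaces and its algorithmic applications', In Proc. 37th IEEE Symposium on Foundations of Computer Science, pp. 184-193, 1996.

[4] F. Baudier, P. Motakis, Th. Schlumprecht and A. Zsák, 'Stochastic approximation of lamplighter metrics', *Bull. London Math. Soc.* **54** (2022), 1804-1826.

[5] M. Charikar, 'Similarity estimation techniques from rounding algorithms', In Proc. 34th ACM Symposium on Theory of Computing, pp. 380-388, 2002.

[6] S.J. Dilworth, D. Kutzarova and M.I. Ostrovskii, 'Lipschitz-free spaces on finite metric spaces', *Canad. J. Math.* **72** (2020), 774-804.

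[7] J. Fakcharoenphol, S. Rao and K. Talwar, 'A tight bound on approximating arbitrary metrics by tree metrics', *J. Comput. System Sci.* **69** (2004), 485-497.

[8] C. Fefferman and P. Shvartsman, 'Sharp finiteness principles for Lipschitz selections', *Geom. Funct. Anal.* **28** (2018), 1641-1705.

[9] D. Freeman and C. Gartland, 'Lipschitz functions on quasiconformal trees', *Fund. Math.* **262** (2023), 153-203.

[10] C. Gartland, 'Hyperbolic metric spaces and stochastic embeddings', *Forum Math. Sigma* **13** (2025).

[11] A. Gupta, 'Steiner points in tree metrics don't (really) help', In Proc. 12th ACM-SIAM Symposium on Discrete Algorithms, pp. 220-227, 2001.

[12] A. Gupta, R. Krauthgamer and J.R. Lee, 'Bounded geometries, fractals, and low-distortion embeddings', In Proc. 44th IEEE Symposium on Foundations of Computer Science, pp. 534-543, 2003.

[13] X. He, 'On $\phi$-strongly accretive mappings and some set-valued variational problems', *J. Math. Anal. Appl.* **277** (2003), 504-511.

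[14] K.R. Kazmi, M.I. Bhat and F.A. Khan, 'A class of multi-valued quasi-variational inequalities', *J. Nonlinear Convex Anal.* **6** (2005), 487-495.

[15] J.R. Lee and A. Naor, 'Extending Lipschitz functions via random metric partitions', *Invent. Math.* **160** (2005), 59-95.

[16] E. Michael, 'Continuous selections. I', *Ann. of Math.* **63** (1956), 361-382.

[17] S.B. Nadler, Jr., 'Multi-valued contraction mappings', *Pacific J. Math.* **30** (1969), 475-488.

[18] A. Naor and G. Schechtman, 'Planar earthmover is not in $L_1$', *SIAM J. Comput.* **37** (2007), 804-826.

[19] K. Przesławski and D. Yost, 'Continuity properties of selectors and Michael's theorem', *Michigan Math. J.* **36** (1989), 113-134.

[20] P. Shvartsman, 'Barycentric selectors and a Steiner-type point of a convex body in a Banach space', *J. Funct. Anal.* **210** (2004), 1-42.
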